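\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,enumitem}
\usepackage[round,authoryear]{natbib}
\usepackage[margin=1.15in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{example}{Example}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\bm 1}

\begin{document}

\begin{center}
{\LARGE From Centrality Premia to Profit Losses:\\[2pt]
Sharp Bounds on Price Discrimination by\\[4pt] Interoperable Platforms}

\vspace{1em}
Claude. Autonomous unpublished manuscript
\end{center}

\begin{quote}\small
\textsc{Abstract.}
We compare discriminatory and uniform pricing exactly in the linear-quadratic network duopoly of Li, Sun, Song, and Wu, with substitutability $\beta$, interoperability $\theta$, and a common marginal cost. Their approximation suggests that platforms gain from discrimination if $\theta>\beta$ and lose if $\theta<\beta$. With identical valuations, we prove the opposite ranking on every stable nonregular network for three quarters of the parameter square. In the remaining quarter both rankings occur. Each platform keeps at least $27/32$ of its uniform-pricing profit if $\theta>\beta$, and at least $125/128$ if $\theta<\beta$. Neither constant can be improved. If $\theta>\beta$, discrimination lowers consumer surplus and welfare on all these networks. If $\theta<\beta$, it can multiply profit without bound while hurting consumers. With heterogeneous valuations and interior consumption, we find the worst-case profit ratio in closed form for every $\theta\ne\beta$.

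\medskip\noindent
\textit{JEL Classifications:} D43; D85; L13; L14\\
\textit{Keywords:} Price discrimination; interoperability; social networks; worst-case bounds; Blakley--Roy inequality.
\end{quote}

\section{Introduction}

Article 7 of the European Union's Digital Markets Act obliges gatekeepers to open their messaging services to rivals. A separate policy debate concerns whether platforms should be free to personalize prices. The two policies interact, because opening a platform changes what a well-connected user is worth to it. A regulator who has mandated interoperability therefore needs to know who would gain from a ban on price discrimination, and how much. Since regulators seldom observe the social network, the most useful answers are those that hold on all networks.

\citet{LSSW}, henceforth LSSW, provide a model for this question. Two platforms with substitutability $\beta$ sell to networked consumers, and a fraction $\theta$ of each network benefit crosses the platform boundary. LSSW show that central consumers receive discounts if $\theta<\beta$ and pay premia if $\theta>\beta$. They then compare discriminatory with uniform pricing, using welfare measures built from first-order expansions in the strength $\delta$ of network effects. By these measures, premia help platforms and hurt consumers, discounts do the reverse, and uniform pricing is always weakly better for total welfare. LSSW caution that the measures omit second-order terms of prices and quantities. This paper determines how far their rankings extend to the exact model.

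The profit ranking does not extend. Suppose, as in their comparison, that consumers differ only in network position. If $\theta>\beta$ and $\beta\le1/2$, discrimination strictly \emph{lowers} profit on every nonregular network, at every $\delta>0$ compatible with stability. If $\theta<\beta$ and $\beta\ge1/2$, it strictly \emph{raises} profit on every such network. These regions fill three quarters of the parameter square. At every other point off the diagonal, the sign depends on the network and on $\delta$. Thus there is no pair $\theta\ne\beta$ at which the approximate profit ranking holds on all networks.

The reason is that each eigenvector of the network acts as a separate market with its own markup $m$. Under suitable weights, profit is the average of $m^2(1-m)$, and uniform pricing replaces $m$ by its average. What matters is therefore the curvature of this cubic, which changes sign at $m=1/3$, the standalone markup at $\beta=1/2$. Jensen's inequality does not settle the comparison, because negative eigenvalues can put markups on the wrong side of $1/3$. A classical inequality for walks of length three shows that these eigenvalues are always outweighed.

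We next bound the size of the effect. For every $\theta>\beta$ we find the exact infimum, over networks, of the ratio of discriminatory to uniform profit. It does not depend on $\theta$, and it falls from about $0.963$ at $\beta=0$ to $27/32$ at $\beta\ge4/5$. The extremal networks are built from weighted double stars. For $\theta<\beta$ the ratio is at least $125/128$, which is the best constant for that region, and it is unbounded above. If valuations differ across consumers and consumption is interior, the exact infimum is
\[
1-\Big(\frac{1+\beta}{5-\beta}\Big)^2\quad\text{for }\theta>\beta,
\qquad
1-\Big(\frac{1-\beta}{3-\beta}\Big)^2\quad\text{for }\theta<\beta.
\]

Finally, we return to identical valuations and consider consumers. For $\theta>\beta$, the consumer and welfare rankings of LSSW hold exactly on every nonregular network. Discrimination leaves more than a fraction $(2-\beta)^2/9$ of each, and this fraction is sharp. For every $\theta<\beta$, some network makes consumers worse off under discrimination. For $1/2\le\theta<\beta$, discrimination raises total welfare on every nonregular network when $\delta$ is small.

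One policy implication needs no knowledge of the network. With identical valuations, $\beta\le1/2$, and $\theta>\beta$, a ban on discrimination benefits both platforms and consumers as a group, unless the network is regular and the ban has no effect.

Section \ref{sec:lit} discusses earlier work, and Section \ref{sec:model} sets out the model. Section \ref{sec:sign} signs the profit effect, and Section \ref{sec:bounds} bounds it. Section \ref{sec:welfare} treats consumer surplus and welfare. Proofs are in the appendices.

\section{Related Literature}\label{sec:lit}

Three lines of work bear on these results.

The first is pricing in networks. \citet{CBO} study a monopolist who discriminates by network position. \citet{HMW} measure the value of such discrimination in large random networks, and \citet{LZ} study price regulation, including a ban, for a networked monopolist. \citet{CZZ} introduce the competitive model, which is the case $\theta=0$ here, and compare the two pricing regimes in it. We claim no novelty for the case $\theta=0$ of the small-$\delta$ expansion in Proposition \ref{prop:local}. The closest paper is LSSW, from which we take the model and both price formulas. To our knowledge, earlier aggregate rankings for this duopoly on general nonregular networks are local in $\delta$, and no sharp network-independent bounds were known.

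The second is third-degree price discrimination across separate markets. \citet{Holmes} and \citet{Corts} show that it can reduce oligopoly profit. \citet{AM} let substitutability vary across linear markets, allow complements, and find that consumer surplus does not rise. Our disconnected examples have demand systems of their type. For a monopolist, \citet{MS} and \citet{BCW} bound the ratio of discriminatory to uniform profit. Our example of unbounded gains uses a device familiar from that literature, namely many markets on geometrically spaced scales.

The third supplies our tools. Decomposing a network game into eigenvectors is standard; see \citet{GGG}. Lemma \ref{lem:cubic} is the cubic case of an inequality of \citet{MuS} and \citet{BR}, and we include a short proof. Theorem \ref{thm:hetero} adapts the usual proof of the Kantorovich inequality. In both places the spectrum need not lie in the interval that a pointwise argument would require, and we use the nonnegativity of the network instead.

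\section{Model}\label{sec:model}

There are $n$ consumers and two platforms, $A$ and $B$. The network $\bm G=(g_{ij})$ is symmetric and nonnegative, with zero diagonal and arbitrary weights. It is \emph{regular} if all degrees $d_i=\sum_jg_{ij}$ are equal. Consumer $i$ chooses $x_i^A,x_i^B\ge0$ to maximize
\[
\sum_{k\in\{A,B\}}\Big[(a_i-p_i^k)x_i^k-\tfrac12(x_i^k)^2
+\delta x_i^k\sum_jg_{ij}\big(x_j^k+\theta x_j^{-k}\big)\Big]-\beta x_i^Ax_i^B,
\]
where $\beta\in[0,1)$, $\theta\in[0,1]$, $\delta>0$, and $-k$ is the rival of $k$. Platforms first set prices simultaneously, and consumers then choose quantities simultaneously. Throughout, marginal cost is a common constant $c$, and $\bm r=\bm a-c\one$ is positive. Write $\bm Z=\delta\bm G$, and let $\rho$ denote spectral radius.

\begin{assumption}[Stability]\label{ass:stab}
$\displaystyle \rho(\bm Z)<\bar z:=\min\Big\{\frac{1+\beta}{1+\theta},\frac{1-\beta}{1-\theta}\Big\}$, where the second ratio is infinite if $\theta=1$.
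\end{assumption}

\begin{assumption}[Identical valuations]\label{ass:ident}
$a_i=a$ for all $i$.
\end{assumption}

Assumption \ref{ass:stab} is always in force. Note that $\bar z\le1$. Define the scalar functions
\begin{gather*}
S(z)=1-z,\qquad C(z)=\beta-\theta z,\qquad D=S+C,\qquad K=S-C,\\
V=S+K,\qquad m=\frac KV,\qquad W=\frac{V}{DK}=\frac12\Big(\frac3D+\frac1K\Big).
\end{gather*}
Bold letters denote these functions evaluated at $\bm Z$, with $\bm M=m(\bm Z)$. All these matrices are symmetric and commute.

LSSW (Proposition 4.2 and Theorem 8.1) derive the symmetric equilibria of the two regimes from interior demand. In our notation, the discriminatory and uniform prices are
\begin{equation}\label{eq:prices}
\bm p^*=c\one+\bm M\bm r,\qquad
p^u=c+\frac{\one^\top\bm D^{-1}\bm r}{\one^\top\bm W\one}.
\end{equation}
When both platforms charge $\bm p$, each sells $\bm x=\bm D^{-1}(\bm a-\bm p)$ and earns $\Pi=(\bm p-c\one)^\top\bm x$. Consumer surplus is $CS=(1+\beta)\bm x^\top\bm x$, and total welfare is $TW=CS+2\Pi$. Superscripts $*$ and $u$ refer to the two regimes.

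For given $(\beta,\theta)$, a \emph{market} is a triple $(\bm G,\delta,\bm a)$, of any size, that satisfies Assumption \ref{ass:stab} and has $\bm x^u\ge\bm0$. The last condition is the interiority that LSSW maintain, and it is automatic under Assumption \ref{ass:ident}.

Extremal examples need further care, since a large price deviation can push some quantities to zero. For discriminatory prices this causes no difficulty.

\begin{lemma}[Corners]\label{lem:corner}
At any prices, the consumption game with nonnegativity constraints has a unique equilibrium. With these constraints imposed, $\bm p^*$ is a best response to itself among all price vectors.
\end{lemma}

Under uniform pricing, a platform might gain by abandoning some consumers. Call a market \emph{robust} if $p^u$ is a best response to itself among all uniform prices when the constraints are imposed. Our bounds hold in all markets, and the markets that show them to be sharp are robust.

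\section{Uniform versus Discriminatory Pricing}\label{sec:sign}

If $\theta=\beta$ and valuations are identical, the two regimes coincide. From now on $\theta\ne\beta$.

\subsection{An Exact Representation}

The function $m$ is strictly monotone. As $z$ moves from $0$ to $\bar z$, it moves from
\[
m_0=\frac{1-\beta}{2-\beta}
\qquad\text{to}\qquad
m_\infty=\begin{cases}2/3,&\theta>\beta,\\ 0,&\theta<\beta.\end{cases}
\]
The value $m(z)$ is the Bertrand markup in a market without network effects whose substitutability is $C(z)/S(z)$. Define a probability distribution on the eigenvalues of $\bm Z$ by
\[
\E[f]=\frac{\one^\top\bm Wf(\bm Z)\one}{\Omega},\qquad \Omega=\one^\top\bm W\one,
\]
and put $u=\E[m]$ and $\varphi(t)=t^2(1-t)$.

\begin{lemma}[Profit representation]\label{lem:rep}
Suppose Assumptions \ref{ass:stab} and \ref{ass:ident} hold, and normalize $a-c=1$. Then $p^u-c=u$, $\Pi^*=\Omega\,\E[\varphi(m)]$, and $\Pi^u=\Omega\,\varphi(u)$. Consequently,
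\begin{equation}\label{eq:gap}
\Pi^*-\Pi^u=\Omega\,\E\big[(m-u)^2(1-m-2u)\big].
\end{equation}
If $\bm G\neq\bm0$, then $u$ lies strictly between $m_0$ and $m_\infty$.
\end{lemma}

The weights that determine the uniform markup also determine profit. For this reason \eqref{eq:gap} has no term that is linear in $m-u$.

\subsection{Platform Profits}

\begin{theorem}[When platforms gain from discrimination]\label{thm:sign}
Suppose Assumptions \ref{ass:stab} and \ref{ass:ident} hold.
\begin{enumerate}[label=(\roman*)]
\item If $\theta>\beta$ and $\beta\le1/2$, then $\Pi^*<\Pi^u$ on every nonregular network.
\item If $\theta<\beta$ and $\beta\ge1/2$, then $\Pi^*>\Pi^u$ on every nonregular network.
\item If $1/2<\beta<\theta$ or $\theta<\beta<1/2$, then each of the two strict inequalities holds in some robust market.
\end{enumerate}
\end{theorem}

The two thresholds play different roles. The comparison of $\beta$ with $1/2$ fixes the curvature of $\varphi$ at the standalone markup $m_0$. The comparison of $\theta$ with $\beta$ fixes the direction in which links move markups. The ranking is the same on all networks exactly when links move markups away from the inflection point.

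\begin{example}[A star network]
Example 5.1 of LSSW is a star with eight leaves and $a=3$, $c=1$, $\beta=0.5$, $\delta=0.2$. Table \ref{tab:star} evaluates both regimes at the prices \eqref{eq:prices}. Discounts raise profit and premia lower it, as Theorem \ref{thm:sign} requires. At $\theta=0.2$, all three comparisons have the opposite sign to the approximate ones.
\end{example}

\begin{table}[ht]
\centering
\caption{The Two Regimes in a Star Network}\label{tab:star}
\begin{tabular}{cccccccc}
\toprule
$\theta$&$p^u$&$\Pi^*$&$\Pi^u$&$CS^*$&$CS^u$&$TW^*$&$TW^u$\\
\midrule
0.2&1.209&3.89&3.63&53.81&53.97&61.59&61.23\\
0.8&1.916&15.70&15.76&53.81&56.08&85.21&87.61\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Weak Network Effects}

The disagreement with the approximation persists as $\delta\to0$. Following LSSW, let $\bar d$ be the mean degree and put
\[
\varepsilon=\frac{1+\theta}{1+\beta},\qquad
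\sigma=\frac{\theta-\beta}{2-\beta},\qquad
\Gamma=\frac{\delta^2(a-c)^2}{(2-\beta)^2(1+\beta)}\sum_i(d_i-\bar d)^2.
\]

\begin{proposition}[Exact second-order terms]\label{prop:local}
Fix $\bm G$ and suppose Assumption \ref{ass:ident} holds. As $\delta\to0$,
\begin{align*}
\Pi^*-\Pi^u&=\Gamma\,\frac{2\beta-1}{1-\beta}\,\sigma^2+O(\delta^3),\\
CS^*-CS^u&=-\Gamma\Big(2\varepsilon\sigma+\frac{1+\beta}{1-\beta}\,\sigma^2\Big)+O(\delta^3),\\
TW^*-TW^u&=-\Gamma\,(2\varepsilon\sigma+3\sigma^2)+O(\delta^3).
\end{align*}
In particular, if $1/2\le\theta<\beta$ and $\bm G$ is nonregular, then $TW^*>TW^u$ for all small $\delta$.
\end{proposition}

The corresponding approximate differences in Proposition 8.3 of LSSW are $\Gamma\sigma(\varepsilon-\sigma)$, $-\Gamma\sigma(2\varepsilon-\sigma)$, and $-\Gamma\sigma^2$. The terms that they omit are also of order $\delta^2$, and can change the signs. Their price formulas and their centrality-reversal result are unaffected.

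\section{Sharp Bounds on Platform Profits}\label{sec:bounds}

\subsection{Identical Valuations}

Let $b=\max\{m_0,1/6\}$, and define
\begin{equation}\label{eq:L}
L(\beta)=1-\max_{b\le t\le2/3}\frac{(2/3-t)(t-b)(t+b-1/3)}{t^2(1-t)}.
\end{equation}

\begin{theorem}[Worst-case profit ratio]\label{thm:bounds}
Suppose Assumptions \ref{ass:stab} and \ref{ass:ident} hold.
\begin{enumerate}[label=(\roman*)]
\item Fix $\theta>\beta$. In every market,
\[
\boxed{\ \frac{\Pi^*}{\Pi^u}\ge L(\beta)\ge\frac{27}{32}\ }
\]
and robust markets come arbitrarily close to $L(\beta)$. The function $L$ is nonincreasing, with $L(1/2)=8/9$ and $L(\beta)=27/32$ for $\beta\ge4/5$.
\item If $\theta<\beta$, then $\Pi^*/\Pi^u\ge125/128$ in every market. Robust markets with $\theta=0$ and $\beta\downarrow0$ come arbitrarily close to this constant.
\item For each fixed $\theta<\beta$, the ratio $\Pi^*/\Pi^u$ is unbounded above on robust markets.
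\end{enumerate}
\end{theorem}

Competing discounts thus cost a platform at most $3/128$ of its profit, about $2.3\%$. Premia can cost it $5/32$, about $15.6\%$. The larger loss comes from complementarity. When $\theta>\beta$, the effective substitutability $C/S$ approaches $-1$ along a nearly unstable eigenvector. The markup there approaches $2/3$, above the joint-profit-maximizing level of $1/2$. Uniform pricing pools this overpriced component with an underpriced one and improves both.

For $\beta\le4/5$ the extremal networks in (i) are double stars, in which two strongly linked hubs each have many weakly attached leaves. The leaves benefit from the hubs' consumption, and this deters a platform from raising its price to serve the hubs alone.

\subsection{Heterogeneous Valuations}

When valuations differ, discrimination also responds to them. The worst case then has a closed form on both sides of the diagonal.

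\begin{theorem}[Arbitrary valuations]\label{thm:hetero}
Fix $\theta\ne\beta$. Over all markets, with arbitrary valuations $a_i>c$,
\[
\inf\frac{\Pi^*}{\Pi^u}=
\begin{cases}
\dfrac{12(2-\beta)}{(5-\beta)^2},&\theta>\beta,\\[10pt]
\dfrac{4(2-\beta)}{(3-\beta)^2},&\theta<\beta.
\end{cases}
\]
The infimum over robust markets is the same. Hence the best constants that are independent of the parameters are $3/4$ for $\theta>\beta$ and $8/9$ for $\theta<\beta$.
\end{theorem}

Setting $\theta=0$ in Theorems \ref{thm:bounds} and \ref{thm:hetero} gives sharp bounds for the duopoly of \citet{CZZ} with a common marginal cost.

\section{Consumer Surplus and Total Welfare}\label{sec:welfare}

\begin{theorem}[Consumers and welfare]\label{thm:cs}
Suppose Assumptions \ref{ass:stab} and \ref{ass:ident} hold.
\begin{enumerate}[label=(\roman*)]
\item Fix $\theta>\beta$. On every nonregular network,
\[
\frac{(2-\beta)^2}{9}<\frac{CS^*}{CS^u}<1,
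\qquad
\frac{(2-\beta)^2}{9}<\frac{TW^*}{TW^u}<1.
\]
Robust markets come arbitrarily close to both lower bounds.
\item Fix $\theta<\beta$. For every $T>0$ there is a robust market with $\Pi^*>T\,\Pi^u$ and $CS^*<CS^u$.
\end{enumerate}
\end{theorem}

Part (i) shows that in the premium region, the consumer and welfare rankings of LSSW hold at every stable strength of network effects. It also shows that the stakes can be large: for every $\theta>\beta$, discrimination destroys more than half of total welfare on some network. Part (ii) shows that in the discount region, neither their profit ranking nor their consumer ranking extends to all networks.

Some questions remain open for identical valuations. We have not found the exact infimum of $\Pi^*/\Pi^u$ at a fixed pair with $\theta<\beta<1/2$, or its exact supremum when $1/2<\beta<\theta$. Nor have we classified the sign of $TW^*-TW^u$ over all networks when $\theta<\beta$.

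\appendix

\section{Proofs for the Model}

\subsection{Preliminaries}

For $|z|<\bar z$, the numbers $D$ and $K$ are positive. So are $S=(D+K)/2$ and $V=(D+3K)/2$. Direct calculation gives $m'=(\theta-\beta)/V^2$ and
\begin{equation}\label{eq:ids}
m-m_0=\frac{\sigma z}{V},\qquad \frac23-m=\frac{D}{3V},\qquad 1-m=\frac SV,\qquad mW=\frac1D.
\end{equation}
In particular $0<m<2/3$ on the spectrum of $\bm Z$, and $0<u<2/3$.

Each of $\bm D,\bm K,\bm S,\bm V$ is a positive multiple of $\bm I-\alpha\bm Z$ for some $\alpha\ge0$ with $\alpha\rho(\bm Z)<1$. The power series of $(1-t)^{-1}$ and $(1-t)^{-1/2}$ have positive coefficients. Hence:
\begin{enumerate}[label=(P)]
\item The inverses and the inverse square roots of $\bm D,\bm K,\bm S,\bm V$ are entrywise nonnegative, with positive diagonals.
\end{enumerate}
Under Assumption \ref{ass:ident}, all welfare measures scale with $(a-c)^2$, so we set $a-c=1$.

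\subsection{Proof of Lemma \ref{lem:corner}}

Write $\bm x,\bm y$ for consumption of $A$ and $B$. The consumers' optimality conditions are the Kuhn--Tucker conditions for maximizing
\begin{equation}\label{eq:pot}
(\bm a-\bm p^A)^\top\bm x+(\bm a-\bm p^B)^\top\bm y
-\tfrac12\bm x^\top\bm S\bm x-\tfrac12\bm y^\top\bm S\bm y-\bm x^\top\bm C\bm y
\end{equation}
over $\bm x,\bm y\ge\bm0$. This quadratic is strictly concave because $\bm S\pm\bm C$ are positive definite. The equilibrium therefore exists and is unique.

Let $\bm p^B=\bm p^*$, so that $\bm a-\bm p^B=\bm S\bm V^{-1}\bm r$, and let $\bm p^A$ be arbitrary. The conditions for $\bm y$ read
\[
\bm y=\bm V^{-1}\bm r-\bm S^{-1}\bm C\bm x+\bm S^{-1}\bm\mu,\qquad \bm\mu\ge\bm0,\qquad \bm\mu^\top\bm y=0.
\]
By (P), $\bm\mu^\top\bm S^{-1}\bm C\bm x=\bm\mu^\top\bm V^{-1}\bm r+\bm\mu^\top\bm S^{-1}\bm\mu\ge0$. By complementary slackness for $\bm x$, the profit of $A$ is
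\[
\bm x^\top(\bm r-\bm S\bm x-\bm C\bm y)
=2\bm x^\top\bm K\bm V^{-1}\bm r-\bm x^\top\bm D\bm K\bm S^{-1}\bm x-\bm\mu^\top\bm S^{-1}\bm C\bm x,
\]
where we used $V-C=2K$ and $S^2-C^2=DK$. The sum of the first two terms is maximized at
\[
\bm x^*=\bm S\bm D^{-1}\bm V^{-1}\bm r=\tfrac13(\bm D^{-1}+\bm V^{-1})\bm r,
\]
which is positive. The price $\bm p^A=\bm p^*$ induces $\bm x=\bm y=\bm x^*$ and $\bm\mu=\bm0$, so it is optimal. \qed

\section{Proofs for Uniform versus Discriminatory Pricing}

\subsection{Proof of Lemma \ref{lem:rep}}

First allow any $\bm r$, and put $\pi=p^u-c$. Since $\bm D^{-1}=\bm M\bm W$, we have $\one^\top\bm D^{-1}\one=\Omega u$. By \eqref{eq:prices},
\begin{equation}\label{eq:general}
\pi=\frac{\one^\top\bm M\bm W\bm r}{\Omega}>0,\qquad
\Pi^u=\Omega\pi^2(1-u),\qquad
\Pi^*=\bm r^\top\bm W\varphi(\bm M)\bm r.
\end{equation}
Taking $\bm r=\one$ gives the first claims. Equation \eqref{eq:gap} follows from
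\[
\varphi(m)=\varphi(u)+\varphi'(u)(m-u)+(m-u)^2(1-m-2u).
\]
By \eqref{eq:ids}, $\Omega(u-m_0)=\sigma\one^\top\bm Z\bm D^{-1}\bm K^{-1}\one$. If $\bm Z\ne\bm0$, this has the sign of $\theta-\beta$ by (P). Together with $0<u<2/3$, this proves the last claim. \qed

\medskip
We also record the analogous formula for consumers, for $\bm r=\one$ and $\bm Z\ne\bm0$. Let $H=(1+\beta)/D$. Then
\begin{equation}\label{eq:cslevels}
CS^*=\Omega\,\E[Hm(1-m)^2],\qquad CS^u=\Omega(1-u)^2\,\E[Hm].
\end{equation}
By Lemma \ref{lem:rep} there is $z_u\in(0,\bar z)$ with $m(z_u)=u$. Put $H_u=H(z_u)>1$ and
\[
\psi=m\big[(1-m)^2-(1-u)^2\big]=-m(m-u)(2-m-u).
\]
Since also $\psi=-(m-u)^2(2-m-2u)-2u(1-u)(m-u)$, we obtain
\begin{equation}\label{eq:csgap}
\frac{CS^*-CS^u}{\Omega}=\E[(H-H_u)\psi]-H_u\,\E\big[(m-u)^2(2-m-2u)\big].
\end{equation}

\subsection{Segmented Markets}

In a \emph{segmented market}, $\delta=1$ and there are finitely many segments. Segment $j$ has an even number $n_j$ of consumers with a common $r_j$. They are matched in pairs by links of weight $z_j\in(0,\bar z)$, and the $z_j$ are distinct. Then $\E$ puts mass $\omega_j=n_jW(z_j)/\Omega$ on $m_j=m(z_j)$, and \eqref{eq:general} gives
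\[
\pi=\sum_j\omega_jm_jr_j,\qquad \Pi^*=\Omega\sum_j\omega_jr_j^2\varphi(m_j).
\]
The $m_j$ can be any distinct numbers strictly between $m_0$ and $m_\infty$. Given them, the attainable vectors $(\omega_j)$ are dense in the simplex. The inequalities that we verify for segmented markets are strict and continuous in the masses, so we may prescribe the masses freely.

For a set $J$ of segments, let
\[
\alpha_J=\sum_{j\in J}\omega_j\big[m_jr_j+(1-2m_j)\pi\big],\qquad
\gamma_J=\sum_{j\in J}\omega_j(1-m_j).
\]

\begin{lemma}\label{lem:seg}
A segmented market is robust if $r_j>\pi$ for all $j$ and
\begin{equation}\label{eq:test}
\frac{\alpha_J^2}{4\gamma_J}<\pi^2(1-u)
\end{equation}
for every nonempty proper subset $J$. If all $r_j=1$, it suffices to check \eqref{eq:test} for those $J$ that consist of the segments with the largest values of $m_j$.
\end{lemma}

\begin{proof}
Let $B$ charge the markup $\pi$ and $A$ the markup $p$. We may take $p>0$. By uniqueness, matched consumers choose the same bundle $(x,y)$. In segment $j$, put $q_A=r_j-p$ and $q_B=r_j-\pi>0$. Then $Sx+Cy\ge q_A$ and $Sy+Cx\ge q_B$, with equality when $x>0$ and when $y>0$, respectively. Define
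\[
\hat x_j=\frac{Sq_A-Cq_B}{S^2-C^2}=W(z_j)\big[m_j(r_j-\pi)-(1-m_j)(p-\pi)\big].
\]
If $x,y>0$, then $x=\hat x_j$. If $x>0=y$, then $q_A=Sx$ and $Cx\ge q_B>0$, so $C>0$ and $\hat x_j\ge x$. Hence $x\le\max\{\hat x_j,0\}$ in all cases.

Let $J=\{j:\hat x_j>0\}$. If $J$ is empty, $A$ earns nothing. Otherwise it earns at most $\Omega p(\alpha_J-\gamma_Jp)\le\Omega\alpha_J^2/(4\gamma_J)$. For the set of all segments, $\alpha_J=2\pi(1-u)$ and $\gamma_J=1-u$, so this bound equals $\Pi^u$. For other sets it is below $\Pi^u$ by \eqref{eq:test}. Finally, if all $r_j=1$, then $j\in J$ exactly when $p<u+(1-u)m_j/(1-m_j)$, and the right side increases with $m_j$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:sign}}

We begin with the walk inequality.

\begin{lemma}[Mulholland--Smith; Blakley--Roy]\label{lem:cubic}
Let $\bm B$ be symmetric and entrywise nonnegative, let $\bm v$ be a positive vector, and let $t>0$. Then
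\[
\bm v^\top(\bm B-t\bm I)^2(\bm B+2t\bm I)\bm v\ge0,
\]
with equality only if $\bm B\bm v=t\bm v$.
\end{lemma}

\begin{proof}
Let $e_i=(\bm B\bm v)_i/v_i$. If $B_{ij}>0$, then $e_i,e_j>0$, and the AM--GM inequality gives
\[
e_ie_j+t^3/e_i+t^3/e_j\ge3t^2,
\]
with equality only if $e_i=e_j=t$. Multiplying by $B_{ij}v_iv_j$ and summing yields
\[
\bm v^\top\bm B^3\bm v+2t^3\sum_{i:\,e_i>0}v_i^2\ge3t^2\,\bm v^\top\bm B\bm v.
\]
The inequality follows because $(\bm B-t\bm I)^2(\bm B+2t\bm I)=\bm B^3-3t^2\bm B+2t^3\bm I$. Equality requires every $e_i$ to be positive, and then equal to $t$.
\end{proof}

\emph{Parts (i) and (ii).} Let $s=1$ in case (i) and $s=-1$ in case (ii). By \eqref{eq:ids} and (P),
\[
\bm B:=s\big(\bm M-\tfrac13\bm I\big)=\big|m_0-\tfrac13\big|\,\bm I+|\sigma|\,\bm Z\bm V^{-1}
\]
is entrywise nonnegative. By Lemma \ref{lem:rep}, $t:=s(u-1/3)>0$. Put $\bm F=(\bm B-t\bm I)^2(\bm B+2t\bm I)$. The vectors $\bm v=\bm D^{-1/2}\one$ and $\bm w=\bm K^{-1/2}\one$ are positive by (P). Equation \eqref{eq:gap} and Lemma \ref{lem:cubic} give
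\[
s(\Pi^u-\Pi^*)=\one^\top\bm W\bm F\one=\tfrac32\bm v^\top\bm F\bm v+\tfrac12\bm w^\top\bm F\bm w\ge0.
\]
Equality forces $\bm B\bm v=t\bm v$, and hence $\bm M\one=u\one$. Since $m$ is injective, $\one$ is then an eigenvector of $\bm Z$, so the network is regular.

\emph{Part (iii).} Here $1/3$ lies strictly between $m_0$ and $m_\infty$. Fix any $t\ne1/3$ strictly between them. Take two segments of equal mass, with $r_j=1$ and distinct $m_1,m_2$ near $t$. As $m_1,m_2\to t$, the left side of \eqref{eq:test} tends to $\varphi(t)/2$ and the right side to $\varphi(t)$. The market is therefore robust when $m_1,m_2$ are close enough to $t$. Since $\varphi''(t)=2-6t$, Jensen's inequality gives $\Pi^*>\Pi^u$ for $t<1/3$ and $\Pi^*<\Pi^u$ for $t>1/3$. \qed

\subsection{Proof of Proposition \ref{prop:local}}

We may assume $\bm G\ne\bm0$. We have $\bm W=\frac{2-\beta}{1-\beta^2}\bm I+O(\delta)$ and $z_u=\delta\bar d+O(\delta^2)$. On the spectrum of $\bm Z$, up to errors $O(\delta^2)$,
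\[
m-u=\frac{\sigma(z-\delta\bar d)}{2-\beta},\qquad
H-H_u=\varepsilon(z-\delta\bar d),\qquad
\psi=-\frac{2(1-\beta)}{(2-\beta)^2}(m-u).
\]
Also $\one^\top(\bm Z-\delta\bar d\bm I)^2\one=\delta^2\sum_i(d_i-\bar d)^2$. Hence, up to errors $O(\delta^3)$,
\[
\Omega\,\E[(m-u)^2]=\Gamma\sigma^2\,\frac{2-\beta}{1-\beta},\qquad
\Omega\,\E[(H-H_u)\psi]=-2\Gamma\varepsilon\sigma.
\]
Substitute these into \eqref{eq:gap} and \eqref{eq:csgap}, using $1-3m_0=\frac{2\beta-1}{2-\beta}$, $2-3m_0=\frac{1+\beta}{2-\beta}$, and $H_u=1+O(\delta)$. This gives the first two expansions, and $TW=CS+2\Pi$ gives the third. If $1/2\le\theta<\beta$, then $-1/2<\sigma<0$ and $\varepsilon>3/4$, so $2\varepsilon\sigma+3\sigma^2<0$. \qed

\section{Proofs for the Sharp Bounds}

\subsection{Proof of Theorem \ref{thm:bounds}(i): The Bound}

Put $\kappa=b(1/3-b)\le1/36$ and $\ell(t)=2t/9-\kappa(2/3-t)$. Then
\begin{equation}\label{eq:chord}
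\varphi(t)-\ell(t)=(2/3-t)(t-b)(t+b-1/3).
\end{equation}
Thus $\ell$ is the chord of $\varphi$ between $b$ and $2/3$, and $L(\beta)$ is the minimum of $\ell/\varphi$ on $[b,2/3]$. Expanding the right side verifies that
\begin{equation}\label{eq:2732}
\frac{\ell(t)}{\varphi(t)}=\frac{27}{32}
+\frac{27}{32}\,\frac{(t-4/9)^2(t-1/9)}{\varphi(t)}
+\Big(\frac1{36}-\kappa\Big)\frac{2/3-t}{\varphi(t)}.
\end{equation}
Hence $L\ge27/32$, with equality when $b=1/6$, that is, when $\beta\ge4/5$. At $\beta=1/2$ we have $\kappa=0$, and $\ell/\varphi=2/(9t(1-t))$ has minimum $8/9$. As $\beta$ rises, $b$ weakly falls and $\kappa$ weakly rises, so $L$ is nonincreasing.

We claim that $\E[\varphi(m)]\ge\ell(u)$. If $b=1/6$, then \eqref{eq:chord} equals $(2/3-t)(t-1/6)^2$, which is nonnegative at every value of $m$. If $b=m_0$, let $\bm N=\bm M-m_0\bm I=\sigma\bm Z\bm V^{-1}$. By \eqref{eq:ids}, $(2/3-m)W=1/(3K)$. Since $2b\ge1/3$, property (P) gives
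\[
\Omega\,\E[\varphi(m)-\ell(m)]
=\tfrac13\one^\top\bm K^{-1}\bm N\big(\bm N+(2b-\tfrac13)\bm I\big)\one\ge0.
\]
This proves the claim.

If $u\ge b$, the claim yields $\Pi^*/\Pi^u\ge\ell(u)/\varphi(u)\ge L(\beta)$. If $u<b$, then $b=1/6$, because $u\ge m_0$. In that case $1-m-2u>0$, so $\Pi^*\ge\Pi^u$ by \eqref{eq:gap}. \qed

\subsection{Proof of Theorem \ref{thm:bounds}(i): Sharpness}

Suppose first that $\beta\le4/5$, so $b=m_0$. Here $\bar z=(1+\beta)/(1+\theta)<1$.

By \eqref{eq:chord}, $\ell/\varphi$ equals $1$ at $b$ and at $2/3$, and is smaller in between. The function $(2/3-t)/\varphi(t)$ is the product of $(2/3-t)/(1-t)$ and $t^{-2}$, so it decreases on $(0,2/3]$. By \eqref{eq:2732}, no $t\in[b,4/9]$ gives a smaller value of $\ell/\varphi$ than $4/9$ does. We can therefore fix a minimizer $t\in(m_0,2/3)$ with $t\ge4/9$.

\medskip\noindent\emph{Step 1: the network.}
Put $w_0=1/(1+\beta)$. Since $m_0<t<2/3$, there is $w_1>0$ such that $w=w_0+w_1$ satisfies
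\begin{equation}\label{eq:w}
\frac wt=\frac{w_0}{m_0}+\frac{3w_1}2,
\qquad\text{equivalently}\qquad
\frac1{1-\beta}=\frac{w(2-3t)}t.
\end{equation}
Let $\lambda=4/w_1$ and $\delta=1$. Take two hubs with $k$ leaves each. Each leaf is linked to its hub with weight $\bar z/k$. The hubs are linked with weight
\[
h_k=\bar z-\frac{1+\beta+\lambda}{k(1+\theta)}.
\]
The vectors that are constant on hubs and constant on leaves form an invariant plane containing $\one$. The eigenvalues on this plane solve $z^2-h_kz-\bar z^2/k=0$, so
\[
z_+=\bar z-\frac{\lambda}{k(1+\theta)}+O(k^{-2}),\qquad z_-=O(k^{-1}).
\]
An eigenvector for $z_+$ has entry $1$ at hubs and $\bar z/(kz_+)$ at leaves. It is positive, so $\rho(\bm Z)=z_+$, and the network is stable for large $k$.

The squared projection of $\one$ on this eigenvector tends to $8$. The squared projection on the other eigenvector is $2k+O(1)$. Also $kD(z_+)\to\lambda$ and $W=1/(mD)$. Hence the distribution of $m$ under $\E$ converges to the distribution on $\{m_0,2/3\}$ with masses proportional to $w_0/m_0$ and $3w_1/2$. By \eqref{eq:w}, its mean is $t$. The uniform markups $u_k$ therefore tend to $t$, and
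\[
\Pi^*/\Pi^u\to\ell(t)/\varphi(t)=L(\beta).
\]
It remains to prove robustness for large $k$.

\medskip\noindent\emph{Step 2: limiting demand.}
Let $B$ charge the markup $u_k$ and $A$ the markup $p\ge0$. Put $q_A=1-p$ and $q_B=1-u_k$. By uniqueness and symmetry, both hubs consume some $(kX,kY)$ and all leaves consume some $(x,y)$. The potential \eqref{eq:pot}, divided by $2k$, is
\begin{align*}
&q_A(X+x)+q_B(Y+y)-\tfrac14(1+\beta+\lambda)(X+Y)^2-\tfrac14kK(h_k)(X-Y)^2\\
&\qquad-\tfrac12(x^2+y^2)-\beta xy+\bar z(Xx+Yy+\theta Xy+\theta Yx).
\end{align*}
Its quadratic part depends on $k$ only through $kK(h_k)$. This tends to infinity, because $K(\bar z)=2(\theta-\beta)/(1+\theta)>0$. The quadratic part is negative definite for one large $k$, by stability, and hence uniformly so for all sufficiently large $k$.

Suppose $p=p_k$ converges. The maximum is nonnegative, so the maximizers are bounded, and so is $k(X-Y)^2$. Every limit point has $X=Y$. Comparison with any fixed point having $X=Y$ shows that it maximizes the limiting potential on that set. This maximizer is unique, so the maximizers converge to it. With $q_B=1-t$, it is characterized by
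\begin{equation}\label{eq:kkt}
\begin{aligned}
2(1+\beta+\lambda)X&\ge q_A+q_B+(1+\beta)(x+y),\\
x+\beta y&\ge q_A+(1+\beta)X,\\
y+\beta x&\ge q_B+(1+\beta)X,
\end{aligned}
\end{equation}
with equality when $X$, $x$, $y$, respectively, is positive. The profit of $A$, divided by $2k$, tends to $F(p)=p(X+x)$.

\medskip\noindent\emph{Step 3: $F$ is maximized only at $p=t$.}
Solving \eqref{eq:kkt} with equalities and using \eqref{eq:w} gives
\begin{equation}\label{eq:int}
\begin{gathered}
X=\frac{w_1}4(2-t-p),\qquad x+y=\Big(w_0+\frac{w_1}2\Big)(2-t-p),\\
x-y=\frac{w(2-3t)(t-p)}t.
\end{gathered}
\end{equation}
Wherever this is the solution, $F(p)=w(1-t)p(2t-p)/t$. This is below $wt(1-t)$ unless $p=t$.

For $0\le p\le t$, all three quantities in \eqref{eq:int} are positive. Indeed $X>0$ and $x\ge y$. Moreover $y$ is affine in $p$, is positive at $p=t$, and at $p=0$ satisfies
\[
2y\ge w\big[(2-t)/2-(2-3t)\big]=w(5t-2)/2>0.
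\]
So \eqref{eq:int} is the solution on $[0,t]$, and $F(t)=wt(1-t)$.

Now let $p>t$, so $q_A<q_B$. Then $x\le y$, since otherwise exchanging $x$ and $y$ would raise the potential. Also $y>0$, since $x=y=0$ violates the third line of \eqref{eq:kkt}. There are three cases.
\begin{itemize}
\item If $x>0$, then $X>0$. Otherwise the last two lines would give $q_A+q_B=(1+\beta)(x+y)>0$, contradicting the first. So \eqref{eq:int} applies and $F(p)<F(t)$.
\item If $x=X=0$, then $F(p)=0$.
\item If $x=0<X$, then the first and third lines give $(2\lambda+1-\beta^2)X=q_A+(2+\beta)q_B$. Hence
\[
F(p)\le\frac{p(1+3q_B-p)}{2\lambda}\le\frac{w_1(1+3q_B)^2}{32}<w_1q_B(1-q_B)<F(t).
\]
The third inequality holds because $q_B\in[1/3,5/9]$, and the concave function $32q(1-q)-(1+3q)^2$ is positive at both ends of this interval.
\end{itemize}

\medskip\noindent\emph{Step 4: robustness.}
If nobody consumes $A$, consumption of $B$ solves $(1-h_k)kY=q_B+\bar zy$ and $y=q_B+\bar zY$. Since $1-h_k>1-\bar z>0$, both $kY$ and $y$ are positive and bounded for large $k$. At this profile, every consumer's marginal utility from $A$ is $1-p+O(1)$. So there is $P$, independent of $k$, such that $A$ sells nothing at markups above $P$.

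Suppose that profitable deviations $p_k\in[0,P]$ exist for infinitely many $k$, and pass to a subsequence with $p_k\to p$. Step 2 gives $F(p)\ge F(t)$, so $p=t$ by Step 3. The limiting quantities at $t$ are positive, so consumption after the deviation $p_k$ is interior for large $k$. Under interior demand, profit is a concave quadratic in $p$ whose maximum is at $u_k$. This is a contradiction.

\medskip\noindent\emph{Step 5: the case $\beta>4/5$.}
Now $m_0<1/6$. Choose $z_1\in(0,\bar z)$ with $m(z_1)=1/6$, that is, $\beta-\theta z_1=\frac45(1-z_1)$. Let $\bm Z'$ be a robust double star constructed above for the parameters $(4/5,\theta)$, and set
\[
\bm Z=\begin{pmatrix}(1-z_1)\bm Z'&z_1\bm I\\ z_1\bm I&(1-z_1)\bm Z'\end{pmatrix}.
\]
At $z=z_1+(1-z_1)z'$, we have $S(z)=(1-z_1)(1-z')$ and $C(z)=(1-z_1)(\frac45-\theta z')$. Since $\rho(\bm Z)=z_1+(1-z_1)\rho(\bm Z')$, the new network is stable. On vectors that agree across the two copies, $\bm S$ and $\bm C$ are $1-z_1$ times their counterparts for $(\bm Z',4/5,\theta)$. The prices \eqref{eq:prices} are therefore unchanged. At all prices that agree across the copies, consumption is divided by $1-z_1$. Robustness and the profit ratio carry over, and $L(\beta)=L(4/5)$. \qed

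\subsection{Proof of Theorem \ref{thm:bounds}(ii)}

For $\theta<\beta$ and $z<1$, we have $V-2K=\beta-\theta z>0$, so $m<1/2$. If $u\le1/4$, then \eqref{eq:gap} gives $\Pi^*\ge\Pi^u$. If $u>1/4$, use the identities
\begin{align*}
\varphi(m)&=\tfrac5{16}m-\tfrac1{32}+\big(\tfrac12-m\big)\big(m-\tfrac14\big)^2,\\
\tfrac5{16}u-\tfrac1{32}&=\tfrac{125}{128}\Big[\varphi(u)+\big(u-\tfrac25\big)^2\big(u-\tfrac15\big)\Big].
\end{align*}
They give $\E[\varphi(m)]\ge\frac{125}{128}\varphi(u)$.

For sharpness, consider two segments with $r_j=1$, $(m_1,m_2)=(1/2,1/4)$, and masses $(3/5,2/5)$. Then $u=2/5$, $\E[\varphi(m)]=3/32$, and $\varphi(u)=12/125$, so the ratio is $125/128$. For $J=\{1\}$, condition \eqref{eq:test} reads $3/40<12/125$, which is true. When $\theta=0$ and $\beta\downarrow0$, we have $m_0\uparrow1/2$. These data are therefore limits of robust segmented markets. \qed

\subsection{Proof of Theorem \ref{thm:bounds}(iii)}\label{app:scales}

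Fix $k\ge2$ and $\tau\in(0,m_0)$. For $j=1,\dots,k$, take $r_j=1$, $m_j=\tau2^{-j}$, and $\omega_j=3\cdot4^{j-1}/(4^k-1)$. The set $J=\{1,\dots,i\}$ has mass and conditional mean markup
\[
\omega_J=\frac{4^i-1}{4^k-1},\qquad u_J=\frac{3\tau}{2(2^i+1)}.
\]
The case $i=k$ gives $u$. For $i<k$ we have $u<u_J$, so $0<\alpha_J\le2\omega_Ju_J$. Also $\gamma_J\ge(1-\tau)\omega_J$. Therefore
\[
\frac{\alpha_J^2}{4\gamma_J\,u^2(1-u)}\le\frac{\omega_Ju_J^2}{(1-\tau)^2u^2}
=\frac1{(1-\tau)^2}\cdot\frac{2^i-1}{2^i+1}\cdot\frac{2^k+1}{2^k-1}.
\]
For small $\tau$ this is below $1$ for all $i<k$, so the market is robust by Lemma \ref{lem:seg}. Moreover,
\[
\frac{\Pi^*}{\Pi^u}\ge(1-\tau)\frac{\E[m^2]}{u^2}=(1-\tau)\frac{k(2^k+1)}{3(2^k-1)}>\frac{(1-\tau)k}3.
\]
Since $k$ is arbitrary and $\tau<1/2$, the ratio is unbounded. \qed

\subsection{Proof of Theorem \ref{thm:hetero}}

Let $q=1-m$, $q_0=1-m_0=1/(2-\beta)$, and $q_\infty=1-m_\infty$. By \eqref{eq:general} and the Cauchy--Schwarz inequality,
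\[
(\Omega\pi)^2=(\one^\top\bm M\bm W\bm r)^2
\le\big(\bm r^\top\bm W\varphi(\bm M)\bm r\big)\big(\one^\top\bm W(\bm I-\bm M)^{-1}\one\big)
=\Pi^*\,\Omega\,\E[1/q].
\]
Since $\Pi^u=\Omega\pi^2\E[q]$, it follows that $\Pi^*/\Pi^u\ge1/(\E[q]\,\E[1/q])$. By \eqref{eq:ids},
\[
W\,\frac{(q-q_0)(q_\infty-q)}{q}=
\begin{cases}
|\sigma|z/(3SK),&\theta>\beta,\\
|\sigma|z/(SD),&\theta<\beta.
\end{cases}
\]
By (P), each right side is an entrywise nonnegative matrix when evaluated at $\bm Z$. Hence $\E[q]+q_0q_\infty\E[1/q]\le q_0+q_\infty$. The AM--GM inequality now gives
\[
\frac{\Pi^*}{\Pi^u}\ge\frac{4q_0q_\infty}{(q_0+q_\infty)^2}.
\]
Substituting $q_\infty=1/3$ and $q_\infty=1$ yields the two stated values.

For sharpness, take two segments of equal mass, with $q_j=1-m_j\in(1/3,1)$ and $r_j=1/(m_jq_j)$. Then $\pi=(1/q_1+1/q_2)/2<3<r_j$. Also $\Pi^*=\Omega\pi$ and $\Pi^u=\Omega\pi^2(q_1+q_2)/2$, so
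\[
\frac{\Pi^*}{\Pi^u}=\frac{4q_1q_2}{(q_1+q_2)^2}.
\]
This tends to the lower bound as $(q_1,q_2)\to(q_0,q_\infty)$.

It remains to check \eqref{eq:test}. Let $e=(q_2-q_1)/(q_1+q_2)$, so $|e|<1/2$. For $J=\{1\}$ we have $\alpha_J=\pi(2q_1+e)/2$ and $\gamma_J=q_1/2$. The condition becomes $e^2<4q_1(q_2-e)$. Now
\[
e<\frac{3q_2-1}{3q_2+1}<q_2-\frac14.
\]
The first inequality uses $q_1>1/3$. The second is equivalent to $12q_2^2-11q_2+3>0$, which always holds. Thus $4q_1(q_2-e)>1/3>e^2$. The case $J=\{2\}$ is symmetric. \qed

\section{Proofs for Consumer Surplus and Total Welfare}

\subsection{Proof of Theorem \ref{thm:cs}(i)}

For $\theta>\beta$, both $H$ and $m$ increase with $z$. So $(H-H_u)\psi\le0$ at every eigenvalue. Also $H_u>1$ and $2-m-2u>0$. On a nonregular network $m$ is not constant under $\E$, so \eqref{eq:csgap} gives
\[
CS^*-CS^u\le-\Omega\,\E\big[(m-u)^2(2-m-2u)\big]<0.
\]
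Adding twice \eqref{eq:gap} gives
\[
TW^*-TW^u\le-\Omega\,\E\big[(m-u)^2(m+2u)\big]<0.
\]
Next, $1-m>1/3$ and $1-u<1/(2-\beta)$. By \eqref{eq:cslevels}, $CS^*/CS^u>(2-\beta)^2/9$. The same bound holds for total welfare, because $\Pi^*/\Pi^u\ge27/32>(2-\beta)^2/9$.

For sharpness, take two segments with $r_j=1$, $m_0<m_2<m_1<2/3$, and $\omega_1=\eta<4m_0^2/9$. For $J=\{1\}$ we have $0<\alpha_J\le\eta$ and $\gamma_J\ge\eta/3$. Hence
\[
\frac{\alpha_J^2}{4\gamma_J}\le\frac{3\eta}4<\frac{m_0^2}3<\varphi(u),
\]
and the market is robust. Let $m_1\uparrow2/3$. Then $H(z_1)\to\infty$, while $\Pi^*/\Omega$ and $\Pi^u/\Omega$ stay bounded. By \eqref{eq:cslevels}, both $CS^*/CS^u$ and $TW^*/TW^u$ tend to $1/(9(1-u)^2)$, where $u=2\eta/3+(1-\eta)m_2$. Now let $\eta\downarrow0$ and $m_2\downarrow m_0$. \qed

\subsection{Proof of Theorem \ref{thm:cs}(ii)}

For $\theta<\beta$, the functions $D$ and $V$ are positive on the closed interval $[0,\bar z]$, and $m'\ne0$ there. So $H$ is a Lipschitz function of $m\in[0,m_0]$, with a constant $\Lambda$ that depends only on $(\beta,\theta)$.

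Take the market of Appendix \ref{app:scales} with $k>6T$. It has $m,u\le\tau$, so $|\psi|\le2\tau|m-u|$. By \eqref{eq:csgap},
\[
CS^*-CS^u\le\Omega\,\big(2\Lambda\tau-(2-3\tau)\big)\,\E[(m-u)^2].
\]
For small $\tau$ this is negative, the market is robust, and $\Pi^*/\Pi^u>k/6>T$. \qed

\end{document}
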